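# WORKING WHILE PREDICTIONS RUN: THE PRICE OF INFERENCE LATENCY IN ONLINE SCHEDULING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A scheduler that waits τ time units for each job-size prediction pays $n\tau$ in total, and so loses a factor $1+\kappa$, where $\kappa=n\tau/\mathrm{OPT}$. We determine how much of this loss can be avoided when jobs arrive over time, the objective is total flow time, and jobs may run during inference. With exact predictions, the optimal deterministic competitive ratio is $\Theta(\sqrt\kappa)$. With relative error $\eta\le1$, error and latency multiply: the optimal deterministic ratio is $\sqrt\kappa+\eta\kappa$, up to a factor $O(\log(2+\eta^2\kappa))$. Thus at any fixed positive error, no deterministic scheduler beats waiting by more than a logarithmic factor. Randomization removes the interaction: the optimal randomized ratio is $\Theta(\log\kappa)$ for every $\eta\le1$. None of these bounds depends on the number of jobs or the range of their sizes. They yield rules for predictor selection that differ qualitatively from those obtained by assuming that the scheduler waits.

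## 1 INTRODUCTION

Size predictions let an online scheduler approach the performance of Shortest Remaining Processing Time (SRPT), but they take time to compute. The paper *When Predictions Take Time* (Anonymous, 2027) charges this time to the objective. For a batch of jobs, it proves that a deterministic scheduler must lose an additive $\Theta(n\tau)$, and it selects a predictor by balancing that term against accuracy. It leaves open online arrivals and randomization against an oblivious adversary.

Arrivals raise the stakes. On a batch, Round Robin is 2-competitive without predictions, so only a factor of two is in question. With arrivals, no prediction-free scheduler has a bounded ratio for flow time (Motwani et al., 1994).

Work done during inference can also do lasting harm. Let $\tau=100$ and release ten jobs of size 11. When their predictions arrive, Round Robin holds ten jobs with one unit left on each, while SRPT holds a single job. If a unit job now arrives at every time step, the first schedule keeps eleven jobs in the system and the second keeps two. Perfect information no longer helps. Waiting avoids this trap, but charges every job the full latency. We ask:

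*How much of the latency cost can a scheduler avoid, and how accurate must its predictor be to avoid it?*

**Related work.** For estimates of distortion μ available at release, Azar et al. (2022) obtain ratio $O(\mu\log\mu)$, and Gupta et al. (2026a) obtain the optimal $O(\mu)$. The closest results on late information tie its arrival to the job's progress (Gupta et al., 2025; 2026b; Lindermayr & Schlöter, 2026). The strongest gives ratio $O(\mu/\varepsilon)$ when each estimate arrives while an ε-fraction of the job remains. Inference latency gives no such guarantee, since a job may finish, or almost finish, long before its prediction exists.

Without predictions, the optimal ratio is $\Theta(\log n)$ for randomized schedulers (Motwani et al., 1994; Kalyanasundaram & Pruhs, 2003; Becchetti & Leonardi, 2004) and $\Theta(n^{\sqrt2-1})$ for deterministic ones (Bruchhold et al., 2026). Costly and sparse predictions have been studied in stochastic queues (Shahout & Mitzenmacher, 2024; Liu et al., 2026). To our knowledge, the best previous bound in terms of κ alone is the $O(\kappa)$ obtained by waiting.

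**Our contributions.** We give upper and lower bounds for deterministic and randomized schedulers.

| Scheduler | Error $\eta=O(\kappa^{-1/2})$ | Fixed error $\eta\in(0,1]$ |
|---|---|---|
| Wait, then schedule | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
| Best deterministic | $\Theta(\sqrt\kappa)$ | between $\Omega(\kappa/\log\kappa)$ and $O(\kappa)$ |
| Best randomized | $\Theta(\log\kappa)$ | $\Theta(\log\kappa)$ |

Several ingredients come from earlier work. Ending a hard instance with a stream of short jobs, and the instance used in Theorem 5, are due to Motwani et al. (1994). A stack of capped Round Robin groups appears in Bruchhold et al. (2026). Exponentially perturbed feedback queues are due to Kalyanasundaram & Pruhs (2003), and Liu et al. (2026) use predictions for a sparse random sample of jobs.

The new ingredients are an adversary that accumulates prediction error across many inference periods, a test that charges each decision to wait to the optimum, and a reversible promotion rule that removes the dependence on $n$ from feedback queues.

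## 2 Model and Preliminaries

**Problem definition.** Job $j$ is released at time $r_j$ and has unknown size $p_j>0$. There is one machine, and preemption and processor sharing are allowed. The cost is the total flow time $\sum_j(C_j-r_j)$, which equals total completion time on a batch. We write $e_j(t)$ for the service that $j$ has received by time $t$.

SRPT minimizes the number of unfinished jobs at every time (Schrage, 1968). Let $A^*(t)$ be its set of unfinished jobs and $k^*(t)=|A^*(t)|$, so that $\mathrm{OPT}=\int k^*(t)\,dt$. Logarithms are binary, and hidden constants are absolute unless a parameter is said to be fixed.

**Predictor model.** At time $r_j+\tau$ the scheduler receives $\widehat p_j$ with
$$\widehat p_j\le p_j\le(1+\eta)\widehat p_j,\qquad 0\le\eta\le1 .$$
Before that time the job is *hidden*, but it may be processed. Inference does not occupy the machine. For randomized schedulers, sizes and predictions are fixed in advance.

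**Competitive ratios.** Let $\mathrm{Det}(\kappa,\eta)$ and $\mathrm{Rand}(\kappa,\eta)$ be the optimal deterministic and randomized ratios over instances with $n\tau/\mathrm{OPT}\le\kappa$. The scheduler knows τ, η and the bound κ, but not $n$.

**Scheduler interface.** We use one earlier algorithm. Given estimates at release that are correct within a factor 4, the non-idling algorithm ZigZag holds at every time $O(1)$ times as many jobs as SRPT (Azar et al., 2022, Lemma 3.2). Running it with all releases shifted by τ costs $n\tau+O(\mathrm{OPT})$.

Both of our schedulers consist of a *front end* and a *back end*. Every job enters the front end, which uses the machine whenever it holds a job. It either completes the job or *hands it off*, together with an estimate of its remaining size that is correct within a factor 4. The back end runs ZigZag on the handed-off jobs, with its clock stopped while the front end works.

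## 3 Inference Latency: Theory

**Theorem 1 (Price of inference latency).** *For all $\kappa\ge2$ and $\eta\in[0,1]$,*
$$\Omega\Big(\sqrt\kappa+\frac{\eta\kappa}{\log(2+\eta^2\kappa)}\Big)\le \mathrm{Det}(\kappa,\eta)\le O(\sqrt\kappa+\eta\kappa),\qquad \mathrm{Rand}(\kappa,\eta)=\Theta(\log\kappa).$$

We first prove the deterministic lower bound, then describe the two schedulers, and finally turn to predictor selection. The remaining proofs, including the deduction of Theorem 1, are in Appendix A.

### 3.1 The Joint Cost of Error and Latency

**Theorem 2 (Deterministic lower bound).** *Let $h\ge1$ and $L\ge0$ be integers with $4L\le\eta h$, and let $N=2^Lh$. Every deterministic scheduler has an instance with*
$$n\tau\le16hN\cdot\mathrm{OPT}\qquad\text{and}\qquad \mathrm{ALG}\ge\tfrac N3\,\mathrm{OPT}.$$

A job that receives service $e$ while hidden can be given the prediction $e$. Its remaining size may then be anywhere between $0$ and $\eta e$. The adversary creates such ambiguous work faster than the scheduler removes it.

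*Proof.* Put $W=\tau/(4h)$, $x=W/(2N)$ and $\zeta=x/N^2$. If $L\ge1$, put $T=\tau/(4L)$. Predictions are exact unless specified otherwise.

*Phases.* The adversary plays at most $N$ consecutive phases. Each starts with the release of $N$ *open* jobs, whose sizes are undecided. To *close* a job is to fix its size as its current service plus ζ.

Whenever the service given to open jobs in this phase reaches one of $T,2T,\dots,LT$, the less served half of the open jobs is closed. The phase ends as soon as one of the following holds:

1. an open job has received service $W$;
2. the scheduler has spent time $W$ in this phase idling or serving jobs of earlier phases.

Open jobs receive at most $\tau/4+hW=\tau/2$ service during a phase. The phase therefore lasts at most $\tau/2+W+x<\tau$, and its jobs stay hidden throughout.

If a phase ends before any halving, the adversary stops and gives each of its $N$ jobs remaining size $x$.

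Otherwise, the open jobs have total service at least $T/2$, since this was true after the last halving. Close those with no service. Give each other open job the prediction $\widehat p_j=e_j$ and the provisional size $(1+\eta)\widehat p_j$. Call its provisional remaining size its *reserve*. The job completes if its reserve is used up.

Such a phase creates reserve at least $\eta T/2\ge2W$ and consumes at most $W$. If all $N$ phases are played without stopping, the total reserve is at least $NW$. Each individual reserve is at most $W$, so $\sum_j\min\{\text{reserve}_j,x\}\ge Nx$. The adversary then chooses positive remaining sizes, each at most $\min\{\text{reserve}_j,x\}$, that sum to $Nx$. If instead it stopped, it gives each job with positive reserve the remaining size $\min\{\text{reserve}_j,\zeta\}$.

These choices agree with everything the scheduler has observed. At the final time $t_0$, each of its jobs has at most $x$ remaining, and its total remaining work lies in $[Nx,\,Nx+x]\subseteq[Nx,W]$.

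*The optimum.* Let $d$ be the last job that ended a phase by condition 1, if there is one. For a phase start σ, let $S_\sigma$ be the jobs other than $d$ released at or after σ. At least $W$ of the time in $[\sigma,t_0]$ was not spent on $S_\sigma$. Indeed, if $\sigma\le r_d$, this much was spent on $d$; otherwise the phase starting at σ ended by condition 2.

Hence $S_\sigma$ has total size at most $(t_0-\sigma-W)+W=t_0-\sigma$. This holds for every release time σ, so first-come-first-served completes all jobs other than $d$ by $t_0$.

*The stream.* Release $m$ jobs of size $x$ at times $t_0,t_0+x,\dots$. During $[t_0,t_0+mx)$ the scheduler has at least $Nx$ work, in jobs with at most $x$ each. Thus $\mathrm{ALG}\ge Nmx$. Also $mx\le\mathrm{OPT}\le2mx+c$, with $c$ independent of $m$. For large $m$, the ratio is at least $N/3$ and $n\tau/\mathrm{OPT}\le2\tau/x=16hN$. □

### 3.2 Deterministic Scheduling with Accurate Predictions

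**Theorem 3 (Deterministic upper bound).** *Let $0<\varepsilon\le1/2$ and $\eta\le\varepsilon/40000$. There is a deterministic scheduler with $\mathrm{ALG}=O(\varepsilon n\tau+\mathrm{OPT}/\varepsilon)$ on every instance.*

Set $W=\varepsilon\tau$ and $K=100$, so that $W\ge4K^2\eta\tau$. The scheduler tries to finish jobs in average time $O(W)$ without predictions. When an attempt fails, it sets the jobs aside. The analysis charges their wait to the optimum.

**Algorithm 1 (deterministic front end).** A job is *waiting*, *framed*, *parked* or *predicted*. Framed jobs lie in a stack of *frames*. Frame labels are powers of two that increase strictly towards the top. Jobs released while the stack is empty form a frame at once. A new frame of $b$ jobs gets label $2^{\lfloor\log b\rfloor}$.

While the stack is nonempty, repeat the following.

1. *Shrink.* While the top frame is between passes and has fewer jobs than its label, delete it if it is empty, and otherwise halve its label. If the label now equals that of the frame below, merge it into that frame. Stop if no frame remains.
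2. *Start a pass.* Let ℓ be the top label. If the top frame is between passes, start a *pass*, whose set $Q$ consists of the frame's current jobs. Thus $|Q|\ge\ell$.
3. *Run a step.* The step lasts until time $W$ has elapsed or at least half of $Q$ has left the frame. All service given to framed jobs is shared equally among the remaining members of $Q$. New arrivals wait.
4. *Test.* If at least half of $Q$ has left, the pass ends. Otherwise, if this was its fourth step, there is a *failure with label ℓ*: all framed jobs are parked and the stack is emptied.
5. *Admit.* The $b$ waiting jobs, if any, join the top frame if it exists and $b<2\ell$. Otherwise they form a new frame. A pass interrupted in this way resumes when its frame is on top again.

Let $\ell_s$ be the label of the failure at time $s$. The *floor* $F(t)$ is the least power of two that is at least
$$2+\sum_{\text{failures }s\le t}\ell_s\,2^{-(t-s)/\tau}.$$
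At all times the machine serves the highest priority, with ties going to framed jobs. Priorities are set as follows.

- A framed job has priority $\max\{\text{its frame's label},F(t)\}$.
- A job that is parked gets half the priority it had just before.
- A framed job of priority $w$ is parked when its service reaches the *cap* $K\tau/w$. A parked job that reaches its cap has its priority halved again.
- When its prediction arrives, a job leaves its frame, if any. Let $u_j=(1+\eta)\widehat p_j-e_j$ at that moment. If $u_j>W/K$, the job is handed off with estimate $u_j$. Otherwise it becomes *predicted*, and its priority is permanently the largest power of two not exceeding $W/(Ku_j)$.

Predicted jobs of equal priority are served in release order. Other ties are broken by job index.

### 3.3 The Value of Randomization

**Theorem 4 (Randomized upper bound).** *Let $0<\varepsilon\le1/2$ and $\eta\le1$. There is a randomized scheduler with $\mathbb E[\mathrm{ALG}]=O(\varepsilon n\tau+\mathrm{OPT}\log(1/\varepsilon))$ on every instance.*

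Randomized feedback queues occasionally interrupt a job just before it would finish. Keeping the worst such interruptions rare among $n$ jobs costs a factor $\log n$. We allow them to occur at rate $\varepsilon^{\Theta(1)}$, and offset them by interrupting a slightly larger sample of jobs far too early. Sampled jobs that turn out to be large certify that the optimum is behind as well. Predictions are used to recall the others.

Rescale time so that $\tau=1$. Set $g=\max\{10,\lceil\log(1/\varepsilon)\rceil\}$, $W=2^{-g}$ and $M=2^{4g}$. Number the jobs in release order. All random choices below are independent.

**Algorithm 2 (randomized front end).**

1. *Levels.* Job $j$ starts at level $-3g-\lceil\log j\rceil$. The machine works at the lowest occupied level. It continues the *visit* in progress there, if any, and otherwise begins a visit for the earliest job at that level. A visit at level $i$ ends when the job completes or its total service reaches
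$$T_{ji}=2^i\big(1-\min\{X_{ji},1/4\}\big),$$
where $X_{ji}$ is exponential with rate $16g$. An unfinished job then moves to level $i+1$.
2. *Gates.* The levels $-g,-2g,\dots$ are *gates*, coloured alternately red and blue. Each job gets a uniformly random colour. A job is a *member* of gate $o$ if it has the gate's colour, starts at a level at most $o$, and has size greater than $\frac34 2^o$. Membership is known by the end of the job's visit at $o$.
3. *Scouts.* The members of each gate, in the order of their visits, are cut into blocks of $M$. In each block, one uniformly random position is *designated* in advance. A designated member that survives its visit at $o$ becomes a *scout* and moves to level $o+2g-1$. It remains a scout until its next visit begins or rule 4 applies.
4. *Recall.* As soon as a scout's prediction is available, it moves to level $o+1$ if $\widehat p_j<2^{o+1}$. Otherwise it is *confirmed* and moves to level $\min\{o+2g-1,\lceil\log(g\widehat p_j)\rceil\}$.
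5. *Handoff.* A job is handed off as soon as its level exceeds $-g$ and it has a prediction $\widehat p_j\ge2$.

**Theorem 5 (Oblivious-adversary lower bound).** *$\mathrm{Rand}(\kappa,0)=\Omega(\log\kappa)$.*

### 3.4 Consequences for Predictor Selection

**Corollary 1 (Price of reducing the latency term).** *Let $\rho(\varepsilon)$ be the infimum of those ρ for which some scheduler guarantees cost at most $\varepsilon n\tau+\rho\,\mathrm{OPT}$ on all instances. As $\varepsilon\to0$:*

- *for randomized schedulers and any $\eta\le1$, $\rho(\varepsilon)=\Theta(\log(1/\varepsilon))$;*
- *for deterministic schedulers and $\eta=0$, $\rho(\varepsilon)=\Theta(1/\varepsilon)$;*
- *for deterministic schedulers and fixed $\eta>0$, $\rho(\varepsilon)\ge2^{\Omega(\eta/\varepsilon)}$.*

Now consider a power-law predictor family as in Anonymous (2027), with error measured as in Section 2. Complexity $\theta\ge1$ gives error $\theta^{-a}$ and latency $\tau_1\theta^b$, for fixed $a,b>0$. One predictor must be chosen for all workloads with $n\tau_1/\mathrm{OPT}\le\kappa_1$.

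**Corollary 2 (Online predictor scaling).** *As $\kappa_1\to\infty$:*

- *If $a>b$, the best deterministic ratio is $\kappa_1^{a/(2a-b)+o(1)}$, achieved at $\theta=\kappa_1^{1/(2a-b)}$.*
- *If $a\le b$, the best deterministic ratio is $\kappa_1^{1+o(1)}$, achieved at $\theta=1$.*
- *The best randomized ratio is $\Theta(\log\kappa_1)$, achieved at $\theta=1$.*

For a scheduler that waits, shorter jobs call for a simpler predictor. When $a>b$, a deterministic scheduler that works during inference should move in the opposite direction, because accuracy is what allows it to avoid the latency. A randomized scheduler should use the fastest predictor that is correct within a factor of two.

## 4 Conclusion

With online arrivals, the price of inference latency is logarithmic in κ for randomized schedulers, a square root for deterministic schedulers with exact predictions, and almost linear for deterministic schedulers with a fixed error.

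One gap remains: for $\eta\gg\kappa^{-1/2}$, our deterministic bounds differ by a factor $\log(2+\eta^2\kappa)$. Our schedulers also use a bound on κ to choose ε. Theorems 3 and 4 hold whether or not that bound is right, and the randomized ratio changes only by a constant factor if κ is replaced by any fixed positive power of κ. Parallel machines remain open.

## A Deferred Proofs

Both schedulers are non-idling. They are therefore busy exactly when $k^*(t)\ge1$, for a total time of at most OPT. Each run has finitely many events, and we ignore event times when integrating.

### A.1 Two counting lemmas

The first lemma is a form of the standard volume comparison for feedback queues; compare Becchetti & Leonardi (2004) and the effective processing times of Gupta et al. (2026b).

**Lemma 1 (Counting by remaining work).** *Fix a schedule, a time $t$ and $\beta\ge1$. Let $q$ range over finitely many positive numbers, any two differing by a factor of at least 2. For each $q$, let $N_q$ be a set of jobs released in $[\sigma_q,t]$, each with $e_j(t)\le q$. Suppose all but $\lambda_q$ of the time in $[\sigma_q,t]$ is spent on $N_q$. Then at most*
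$$3\beta k^*(t)+\beta\sum_q\lambda_q/q$$
*jobs satisfy, for some $q$, both $j\in N_q$ and $p_j-e_j(t)\ge q/\beta$.*

*Proof.* The jobs of $N_q\setminus A^*(t)$ have total size at most $t-\sigma_q\le\lambda_q+\sum_{j\in N_q}e_j$. Hence
$$\sum_{j\in N_q\setminus A^*(t)}(p_j-e_j)\le\lambda_q+\sum_{j\in N_q\cap A^*(t)}e_j .$$
Multiply by $\beta/q$ and sum over $q$. Each $j\in A^*(t)$ contributes at most $\beta\sum_{q\ge e_j}e_j/q\le2\beta$ on the right. This bounds the qualifying jobs outside $A^*(t)$, and at most $k^*(t)$ lie inside. □

**Lemma 2 (Back end).** *Suppose the front end gives each job at most $S$ service, and each handed-off job has remaining size at least $P$. Then the back end holds $O(1+S/P)\,k^*(t)$ jobs at time $t$.*

*Proof.* From the jobs handed off by time $t$, remove those in $A^*(t)$. Then remove the $\lceil k^*(t)S/P\rceil$ latest released of the rest, or all of them if there are fewer. By the guarantee of ZigZag, it suffices to show that the retained jobs can be completed by time $t$ on the back-end clock.

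Take a retained job $j$, and let σ start the maximal front-end busy period containing $r_j$. The jobs that reach the back end no earlier than $j$, on its clock, were all released at or after σ. Let $B$ be the front-end service in $[\sigma,t]$. All of it goes to jobs released at or after σ, and at most $k^*(t)S$ of it goes to $A^*(t)$.

The jobs outside $A^*(t)$ released in $[\sigma,t]$ have total size at most $t-\sigma$. Their handed-off work is therefore at most $t-\sigma-B+k^*(t)S$. The second removal lowers this to at most $t-\sigma-B$, which is the available back-end time. Since this holds for every retained $j$, first-come-first-served completes them all. □

### A.2 Proof of Theorem 3

**Basic properties.** A job waits at most $W\le\tau/2$ before it is framed. In a frame of label ℓ it is served at rate at most $2/\ell$, and the label of its frame never increases. Its service is then at most $2\tau/\ell$, so it can reach its cap only when its priority is $F(t)$.

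The floor rises only at failures, which empty the stack. Hence the priority of a hidden job never increases. A job parked at time $s$ has priority at most $F(s)/2$, and $F(t)\ge F(s)/2$ for $t\in[s,s+\tau]$. So parked jobs have priority at most $F(t)$ and never take precedence over framed jobs. All priorities are at least 1, since a hidden job cannot receive service $K\tau$.

When the prediction of $j$ arrives, its remaining size lies between $\widehat p_j-e_j=(u_j-\eta e_j)/(1+\eta)$ and $u_j$. Therefore
$$u_j\ge2\eta e_j\quad\Longrightarrow\quad\text{the remaining size is at least }u_j/4. \tag{1}$$
This applies to every handed-off job, as $W/K\ge2\eta\tau$. By Lemma 2 with $S=2\tau$ and $P=W/(4K)$, the back end costs $O(\mathrm{OPT}/\varepsilon)$.

**Frames.** Between two of its steps, a frame of label ℓ gains fewer than $2\ell$ jobs, through either one admission or one merge. It holds fewer than $2\ell$ jobs when it acquires this label. If one pass starts with $k$ jobs, the next pass with the same label starts with at most $k/2+8\ell$.

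By induction, passes start with at most $16\ell$ jobs, and the frame never holds more than $24\ell$. The frames with labels at most ℓ thus hold at most $48\ell$ jobs in total.

Let $\ell(t)$ be the top label, or zero if the stack is empty. A pass of label ℓ is on top for time at most $4W$, and at least $\ell/2$ jobs of its set leave the stack by the time it ends. Each departure belongs to at most one pass, so
$$\int\ell(t)\,dt\le8nW. \tag{2}$$

**Lemma 3 (Hidden jobs).** *At any time, $O(w)$ framed or parked jobs have priority at most $w$.*

*Proof.* At most $48w$ of them are framed. A parked job whose priority was last set by a cap has received at least $K\tau/(2w)$ service within the last τ time units. There are at most $2w/K$ such jobs.

The others were parked by failures within the last τ time units, from priority at most $2w$. Consider the last failure that parked one of them. It parked at most $96w$ of them. Just before it we had $F\le2w$, so the earlier failures in this window have labels summing to at most $4w$. They parked at most $192w$ jobs. □

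Let $w(t)$ be the priority being served, or zero if the front end is empty.

**Lemma 4 (Queue length).** *Apart from waiting jobs, the front end holds $O(w(t)+k^*(t)/\varepsilon)$ jobs at time $t$.*

*Proof.* Lemma 3 covers the hidden jobs. For each power of two $w$ with $1\le w\le w(t)$, let $t_w$ be the earliest time such that the served priority is at least $w$ throughout $(t_w,t]$. Let $N^w$ consist of the jobs that were waiting just before $t_w$ or were released in $[t_w,t]$. They were released no earlier than $t_w-W$. Each receives at most $K\tau/w$ service while hidden, and at most $q_w=2K\tau/w$ in all, up to time $t$.

Any other job in the front end just before $t_w$ had priority below $w$. It can reach priority $w$ or more only if it was hidden then, and its prediction later gives $u_j\le W/(Kw)$. By Lemma 3, there are $O(w)$ such jobs. They receive $O(W)$ service in $[t_w,t]$. Thus all but $\lambda_w=O(W)$ of the time in $[t_w-W,t]$ is spent on $N^w$.

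Now consider the predicted jobs of priority $w$ at time $t$. Only $O(w)$ lie outside $N^w$, and at most one has been served since its prediction arrived. Each of the rest satisfies
$$u_j>\frac{W}{2Kw}\ge\frac{2\eta K\tau}{w}\ge2\eta e_j .$$
By (1), it has at least $W/(8Kw)=q_w/\beta$ remaining, where $\beta=16K^2/\varepsilon$. Lemma 1 bounds the number of these jobs, over all $w$, by
$$3\beta k^*(t)+\beta\sum_w\lambda_w/q_w=O(k^*(t)/\varepsilon+w(t)).\qquad\square$$

Let Λ be the sum of all failure labels, and let $m$ be the number of jobs that ever become predicted. Since $u_j$ times the priority of $j$ is at most $W/K$,
$$\int_{\text{predicted job served}}w(t)\,dt\le\frac{mW}K. \tag{3}$$
The definition of the floor gives
$$\int_{\text{busy}}F(t)\,dt\le4\,\mathrm{OPT}+3\tau\Lambda. \tag{4}$$

**Lemma 5 (Charging failures).** $\Lambda\le64\,\mathrm{OPT}/W+m/K$.

*Proof.* Consider a failure with label ℓ. Let its frame be created at time $s_0$, where a merged frame keeps the creation time of the lower frame. Let the failing pass start at time $s$. Let $N$ consist of the frame's initial jobs and all jobs framed after them but before this pass starts. They were released in $[s_0-W,s]$.

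Different failures have disjoint sets $N$, and their intervals from $s_0$ to the failure do not overlap. Throughout such an interval, the top label is at least ℓ.

If predicted jobs receive more than $W$ service in the interval, it contributes at least $\ell W$ to (3). The labels of such failures sum to at most $m/K$.

Otherwise, count the service given to framed jobs during $[s_0,s]$ and during the four steps of the failing pass. All of it goes to $N$, and it totals at least $s-s_0+3W$. The jobs of $N$ that SRPT completes by time $s$ have total size at most $s-s_0+W$. So at least $2W$ of the counted service goes to $N^*=N\cap A^*(s)$. Write $f_j^*$ for flow times under SRPT. There are two cases.

- *At least $W$ of it comes before $s$.* A job of $N^*$ receives at most $(2/\ell)(s-r_j)\le(2/\ell)f_j^*$ of this service. Hence $\sum_{N^*}f_j^*\ge\ell W/2$.
- *At least $W$ of it comes in the four steps.* SRPT processes the jobs of $N^*$ with $f_j^*\le W/4$ entirely within $[s-W/4,s+W/4]$, so they account for at most $W/2$. Each job receives at most $8W/\ell$ in the four steps. Hence at least $\ell/16$ jobs have $f_j^*>W/4$.

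In both cases $\sum_Nf_j^*\ge\ell W/64$. Summing over failures proves the lemma. □

**Completing the proof.** A job that becomes predicted was parked by a failure, was parked by a cap, or was still framed when its prediction arrived.

There are at most $48\Lambda$ jobs of the first kind. For a job of the second kind, the integral of $F$ over its service is at least $K\tau$, because $F$ does not rise while the job is framed. By (4), there are at most $(4\,\mathrm{OPT}+3\tau\Lambda)/(K\tau)$ such jobs. A job of the third kind was framed for time at least $\tau/2$, so by (2) there are $O(nW/\tau)$ of them.

Thus $m\le49\Lambda+O((\mathrm{OPT}+nW)/\tau)$. Since $K=100$, Lemma 5 gives
$$\tau\Lambda=O(\mathrm{OPT}/\varepsilon+nW).$$
When a hidden job is served, $w(t)\le\ell(t)+F(t)$. So (2), (3) and (4) give $\int w(t)\,dt=O(\mathrm{OPT}/\varepsilon+nW)$. Integrate Lemma 4, then add $nW$ for the waiting jobs and the cost of the back end. □

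### A.3 Proof of Theorem 4

A job with $\widehat p_j\ge2$ receives at most one unit of front-end service. At handoff, its remaining size therefore lies in $[\widehat p_j/2,2\widehat p_j]$. All other jobs have size below 4. By Lemma 2, the back end costs $O(\mathrm{OPT})$. It remains to bound the number $k(t)$ of jobs in the front end. No level exceeds $g$, and only scouts ever move down.

**Scouts are few.** A job cannot jump over a gate of its own colour, so every member of gate $o$ visits it. These visits occur in release order, because an earlier member that has not yet visited $o$ is at a level at most $o$ and takes precedence. Hence the blocks depend only on the instance and the colours.

A current scout of gate $o$ was released within the last time unit and has since finished its visit at $o$. The members with this property are consecutive. There are at most $2^{1-o}$ of them, since each has received at least $\frac34 2^o$ service in that time. So gate $o$ never has more than
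$$c_o=2+2^{1-o}/M$$
scouts.

**Three kinds of jobs.** Fix $t$ with $k^*(t)\ge1$. Let $I=[t-CW,t]$, with the constant $C$ chosen below. Let $v(t)$ count the entries to and exits from the front end during $I$. If the front end is empty at some time in $I$, then $k(t)\le v(t)$.

Otherwise, let $x$ be the highest level served during $I$. Each job receives at most $2^x$ service in $I$, so
$$CW2^{-x}\le k(t)+v(t). \tag{5}$$
Put $D=g+W2^{-x}$ and $\Gamma=\sum_{o>x-2g}c_o$. Since $-x\le D$, there are $O(D)$ levels from $x$ to $g$. Moreover,
$$g\Gamma=O(D)+O(g\,2^{2g-x}/M)=O(D).$$

Call a job *irregular* at time $t$ if it is a scout, is in the middle of a visit, or has level below $x$. A job below level $x$ was either released during $I$ or was a scout, at a level at least $x$, when level $x$ was last served. Each level has at most one visit in progress. So there are at most $v(t)+O(D)$ irregular jobs.

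Any other job, at level $i$, is *thick* if at least $2^i/(128g)$ of it remains, and *thin* otherwise. A confirmed job awaiting its next visit is never thin: at least $\widehat p_j/2$ of it remains, and its level $i$ satisfies $2^i<2g\widehat p_j$.

**Lemma 6 (Thick jobs).** *There are $O(gk^*(t)+D)$ thick jobs.*

*Proof.* For $x\le i\le g$, let $t_i$ be the earliest time such that the front end works at levels at most $i$ throughout $(t_i,t]$. Let $N_i$ be the jobs released in $[t_i,t]$. Each has received at most $2^i$ service.

An older job can be at a level at most $i$ after $t_i$ only if, just before $t_i$, it was a scout of a gate $o$ with $o<i<o+2g$. Summing over $i$, at most $2g\Gamma$ thick jobs lie outside the set $N_i$ of their own level.

Such a former scout has size at most $2^{i+1}/g$ if it was confirmed, and below $2^{o+2}$ otherwise. The time $\lambda_i$ in $[t_i,t]$ not spent on $N_i$ therefore satisfies
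$$\sum_{i\ge x}\frac{\lambda_i}{2^i}\le\sum_{o>x-2g}c_o\sum_{i=o+1}^{o+2g}\Big(\frac2g+2^{o+2-i}\Big)\le8\Gamma .$$
Apply Lemma 1 with $q=2^i$ and $\beta=128g$. □

**Lemma 7 (Thin jobs).** *There is a random variable $Z\ge0$ with $\mathbb EZ=O(g)$ such that the number of thin jobs is at most three times the number of other front-end jobs, plus $Z+O(D)$.*

*Proof.* Put $\delta=1/(64g)$. Let $J_i$ be the set of jobs released by time $t$ with
$$j\ge W2^{-i},\qquad \widehat p_j<2,\qquad \tfrac34 2^i<p_j\le\tfrac32 2^i .$$
These sets are disjoint, nonrandom, and empty for $i>2$.

*Thin jobs and their size classes.* Consider a thin job $j\ge W2^{-i}$ at level $i+1$. It started at a level at most $i-2g$, and it did not reach its current level by confirmation. So its last visit was at level $i$, and
$$0<p_j-T_{ji}<\delta2^i. \tag{6}$$
It cannot have $\widehat p_j\ge2$, since such a front-end job is at most half done. Hence $j\in J_i$.

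*Three inequalities for all suffixes.* For $i\le2$, fix a gate $o$ with $i-2g+3\le o\le i-3$. Every job of $J_i$ with the colour of $o$ is a member of $o$. For $j\in J_i$, let $\alpha_j=1-p_j/2^i$ and define the following indicators:

- $A_j$ indicates $X_{ji}\ge1/4$;
- $B_j$ indicates $\alpha_j<X_{ji}<\alpha_j+\delta$;
- $G_j$ indicates $X_{ji}\ge\alpha_j+\delta$;
- $U_j$ indicates that $j$ has the colour of $o$;
- $S_j$ indicates that $j$ is designated at $o$.

We use Ville's inequality in the following form. If $Y_1,Y_2,\dots$ are independent and $\mathbb E2^{Y_r}\le1$, then their maximal partial sum is at least $s$ with probability at most $2^{-s}$. We apply it three times, in reverse release order.

First, memorylessness gives $\mathbb EG_j\ge e^{-1/4}\,\mathbb E(B_j+G_j)$, so $\mathbb EG_j\ge2\,\mathbb EB_j$. Thus $\mathbb E2^{B_j-G_j}\le1$.

Second,
$$\mathbb E2^{A_j-U_j/(2M)}\le(1+e^{-4g})\Big(1-\frac1{8M}\Big)\le1.$$

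Third, condition on the colours. A block containing $u$ jobs of $J_i$ designates one of them with probability $u/M$, independently of other blocks. Its sum $Y$ of the terms $U_j/(2M)-S_j$ satisfies $\mathbb E2^Y=2^{u/(2M)}(1-u/(2M))\le1$. A partial block contributes at most $1/2$.

Consequently there are $Z',Z'',Z'''\ge0$, each with tail at most $2^{-s}$, such that simultaneously for every suffix of $J_i$,
$$\sum B_j\le\sum G_j+Z',\qquad \sum A_j\le\sum\frac{U_j}{2M}+Z'',\qquad \sum\frac{U_j}{2M}\le\sum S_j+Z'''+\tfrac12 .$$
With $Z_i=Z'+2Z''+2Z'''$, every suffix satisfies
$$\sum(A_j+B_j)\le\sum G_j(1-A_j)+2\sum S_j+Z_i+1. \tag{7}$$

*Choosing the suffix.* Let $i\ge x-1$. Let $d$ be the latest released job that has begun a visit above level $i$ by time $t$, with $d=0$ if there is none. When $d$ began that visit, every earlier front-end job was at a strictly higher level than $d$. So a thin job $j<d$ now at level $i+1$ was then a scout of a gate in $(i+2-2g,\,i]$. Over all $i$, there are at most $2g\Gamma$ such jobs. The jobs with $j<W2^{-i}$ also number $O(D)$ over all $i$.

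Every other thin job at level $i+1$ lies in the suffix $\{j\in J_i:j>d\}$. By (6), it has $A_j+B_j\ge1$.

No job in this suffix has been served above level $i$. If it has $G_j(1-A_j)=1$, then at least $p_j-T_{ji}\ge\delta2^i$ of it remains. If it has $S_j=1$, then $\widehat p_j>\frac38 2^i\ge2^{o+1}$, so after its visit at $o$ it stays at a level at least $i+2$. Its service is then at most $2^o$, and again at least $\delta2^i$ remains.

In either case the job is in the front end and is not thin. At levels at most $i+1$, this follows from its remaining size. At higher levels, it is a scout or a confirmed job awaiting its next visit. Thus the two sums on the right of (7) total at most three times the number of front-end jobs of $J_i$ that are not thin.

Sum over $i\ge x-1$, and set $Z=\sum_{i\le2}(Z_i-W2^{-i})^+$. Then $\sum_{x-1\le i\le2}(Z_i+1)\le Z+O(D)$. Since $\Pr[Z_i\ge5s]\le3\cdot2^{-s}$, the terms of $Z$ with $i\ge-g$ have total expectation $O(g)$, and the others have total expectation $O(1)$. □

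**Completing the proof.** The three counts give an absolute constant $C_0$, independent of $C$, with
$$k(t)\le C_0\big(v(t)+gk^*(t)+Z+W2^{-x}\big).$$
Take $C=2C_0$ and use (5) to absorb the last term. This yields $\mathbb Ek(t)=O(\mathbb Ev(t)+gk^*(t))$. Since $\int v(t)\,dt\le2CnW$, integration gives $\mathbb E[\mathrm{ALG}]=O(nW+g\,\mathrm{OPT})$. □

### A.4 Proof of Theorem 5

We may assume that κ is large. Let $k=\lfloor\kappa/2\rfloor$ and rescale time so that $\tau=k$. At time 0, release $k$ jobs with independent exponential sizes of mean 1. From time $t_0=k-k^{3/4}$, release $m\ge k$ unit jobs at unit intervals. Every such instance has $n\tau/\mathrm{OPT}\le2k\le\kappa$.

Fix a deterministic scheduler. It receives no prediction before $t_0$. By memorylessness, it completes at most $t_0$ jobs in expectation by then, and each survivor has at least one unit left with probability $1/e$. If $U$ survivors have at least one unit left, the scheduler holds at least $U$ jobs throughout the stream. Hence $\mathbb E[\mathrm{ALG}]\ge mk^{3/4}/e$.

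By Chebyshev's inequality, with probability $1-O(k^{-1/2})$ the initial sizes sum to at most $k+k^{3/4}$, and at least $k^{3/4}/2$ of them exceed $(\ln k)/4$. In that event, postponing $\lceil8k^{3/4}/\ln k\rceil$ of these jobs lets all other initial jobs finish by $t_0$. Otherwise, postpone all $k$. Therefore
$$\mathbb E[\mathrm{OPT}]\le m\cdot O(k^{3/4}/\log k)+c_k,$$
with $c_k$ independent of $m$. Let $m\to\infty$ and apply Yao's principle. □

### A.5 Proofs of Theorem 1 and the corollaries

*Proof of Theorem 1.* The randomized bounds are Theorem 4 with $\varepsilon=1/\kappa$ and Theorem 5. The latter applies for every η, since exact predictions are always admissible.

For the deterministic upper bound, use Theorem 3 with $\varepsilon=\max\{\kappa^{-1/2},40000\eta\}$. If this exceeds $1/2$, then $\kappa=O(\sqrt\kappa+\eta\kappa)$, and waiting suffices.

For the deterministic lower bound, Theorem 2 with $L=0$ and $h=\lfloor\sqrt\kappa/4\rfloor$ gives $\Omega(\sqrt\kappa)$; the case $\kappa<16$ is trivial. This proves the claim when $y=\eta^2\kappa$ is bounded. For large $y$, take
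$$h=\lceil4\log y/\eta\rceil,\qquad L=\lfloor\log(\kappa/(16h^2))\rfloor.$$
Then $0\le L\le\log y\le\eta h/4$ and $16hN\le\kappa$. The ratio is at least $N/3\ge\kappa/(96h)=\Omega(\eta\kappa/\log y)$. □

*Proof of Corollary 1.* The upper bounds are Theorems 3 and 4, with ε scaled by a constant. The randomized lower bound is Theorem 5 with $\kappa=1/\varepsilon$. For a deterministic scheduler, Theorem 2 gives $N/3\le16\varepsilon hN+\rho$. With $h=\lfloor1/(96\varepsilon)\rfloor$ and $L=\lfloor\eta h/4\rfloor$, this yields $\rho\ge2^Lh/6$. □

*Proof of Corollary 2.* Apply Theorem 1 with $\kappa=\kappa_1\theta^b$ and $\eta=\theta^{-a}$. The randomized claim is immediate.

For deterministic schedulers, a choice with $\kappa>\kappa_1^2$ has ratio $\Omega(\kappa_1)$, and $\theta=1$ already achieves $O(\kappa_1)$. For all other choices, the ratio is within a factor $O(\log\kappa_1)$ of
$$\sqrt{\kappa_1}\,\theta^{b/2}+\kappa_1\theta^{b-a}.$$
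If $a\le b$, this expression increases with θ. If $a>b$, its increasing and decreasing terms meet at $\theta=\kappa_1^{1/(2a-b)}$, where both equal $\kappa_1^{a/(2a-b)}$. □
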